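\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.0cm,top=2.5cm,right=2.0cm,bottom=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Toep}{\mathbf{T}}
\newcommand{\Ann}{\mathcal{T}_N}
\newcommand{\Hn}{\mathcal{H}^{n-1}}
\newcommand{\PS}{\mathcal{P}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Structured Low-Rank Recovery of Piecewise Smooth Images:\\ Rank, Edge Length, and the Mumford--Shah Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

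\begin{document}
\maketitle

\begin{abstract}
Structured low-rank methods recover an image by requiring that its annihilation matrix, a multilevel Toeplitz matrix built from the Fourier coefficients of its gradient, be close to a matrix of low rank. Their theory rests on the assumption that the edges lie on the zero set of a trigonometric polynomial. We determine what these methods do without this assumption, in the limit of large filters. First we prove an analogue of Kronecker's theorem: the annihilation matrices of a bounded image are approximately of low rank if and only if the image is piecewise smooth. The optimal rank is the length of the edge set, and the optimal residual is the Dirichlet energy away from the edges. Next we prove that the rank and log-determinant penalties $\Gamma$-converge to the Mumford--Shah functional, and that their minimizers converge to Mumford--Shah minimizers. Finally, we show that the sum-of-squares polynomial obtained from one singular value decomposition recovers the length measure of the edge set. Curved edges, junctions and crack tips are all allowed. The results hold for every symmetric convex filter shape in 2-D, and for ellipsoidal filters in all dimensions.
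\end{abstract}

\section{Introduction}
A standard way to recover a piecewise smooth image is to minimize the Mumford--Shah functional \cite{MS}, which charges the Dirichlet energy of the image away from its edges plus the length of the edges. Since the edge set is unknown, one usually minimizes an approximation. Approximations by phase fields \cite{AT}, finite differences \cite{Ch,Go} and non-local averages \cite{BD,Bru} are known to $\Gamma$-converge to the functional. All of them are formulated in spatial domain.

A second family of methods works in Fourier domain. It descends from Prony's method and from finite-rate-of-innovation (FRI) sampling \cite{VMB}. Building on \cite{PBD}, Ongie and Jacob \cite{OJ} showed that if a piecewise constant image has its edges on the zero set of a trigonometric polynomial, then a Toeplitz matrix built from the Fourier coefficients of its gradient is rank deficient. They estimate the edges from the null space of this \emph{annihilation matrix}, and then recover the image by least squares. Together with related formulations \cite{Ha,JLY} and fast solvers \cite{GIRAF}, this approach is now an established tool in magnetic resonance imaging; see the survey \cite{JMY}. The theory has been extended to random samples \cite{OBJ}, piecewise polynomial images \cite{OJ15,CCLW}, and measures on algebraic varieties \cite{Wa}.

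These results all assume algebraic edges. Real images do not have such edges, and they vary in intensity between edges, so their annihilation matrices typically have full rank. In practice one discards the small singular values, and the method still works well. Ongie and Jacob asked how the rank of the annihilation matrix behaves under this model mismatch \cite[\S7]{OJ}. They also pointed out that their two steps resemble the two steps of Mumford--Shah algorithms.

The main purpose of this paper is to answer that question and to turn the resemblance into a limit theorem. We let the filter size $N$ grow in proportion to the size of the Fourier grid, and prove the following results, described here in 2-D.
\begin{enumerate}
\item The annihilation matrices of a bounded image are approximately of rank $O(N)$ if and only if the image has finite Mumford--Shah energy. The rank and the residual measure the two terms of the energy, with exact constants (Corollary~\ref{cor:kron}).
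\item The rank-penalized and log-determinant objectives $\Gamma$-converge to the Mumford--Shah functional. The rank-constrained objective of \cite{OJ} converges to its length-constrained version. In each case global minimizers converge in $L^2$, up to subsequences (Theorem~\ref{thm:gamma}).
\item The sum-of-squares edge estimate of \cite{OJ} recovers the length measure on the edges of every bounded image of finite energy (Theorem~\ref{thm:edge}).
\end{enumerate}
Length is measured in a norm set by the shape of the filter. It is Euclidean for a disc and $\ell^1$ for a square. In dimensions three and higher we obtain the same results for ellipsoidal filters. For box filters in those dimensions our upper and lower bounds on the edge term differ by a constant factor.

The main difficulty is the lower bound. Rank is not an integral of a local quantity, and a minimizing sequence can oscillate at the scale $1/N$, where every entry of the matrix is affected. We use the fact that a Toeplitz matrix contains many disjoint copies of each of its thin slabs. The residual is divided among these copies, while the rank of each copy is at most the total rank. One slab therefore carries the whole rank bound and a small share of the residual. Szeg\H{o}'s theorem along the slab then reduces the problem to a 1-D statement, which we prove by Prony's argument.

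Several ingredients have precedents. Reduction to lines is standard for free discontinuity problems \cite{AFP,Br}, and Gobbino \cite{Go} bounds a fine-scale energy from below by one at a fixed scale, as we do. Splittings into a low-rank part and a small part are a basic tool in Toeplitz asymptotics \cite{Ty}. Our compactness lemma is in the spirit of the Besov estimates for Hankel operators \cite{Pe}, and our upper bound is a dimension count of Landau's type \cite{La}. Multidimensional Kronecker theorems for operators of finite rank, which describe point singularities, appear in \cite{AC}. Szeg\H{o} theorems for a fixed smooth submanifold, in the Berezin--Toeplitz setting, appear in \cite{PU}. Continuum limits of wavelet frame penalties were found in \cite{CDOS}. We know of no earlier result that deduces piecewise smoothness from approximate low rank, or that identifies the variational limit of a structured low-rank penalty.

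\subsection{Notation}
Images are complex-valued functions on $\TT^n=\R^n/\Z^n$, where $n\ge2$. For a distribution $v$ and finite sets $\Theta,\Xi\subset\Z^n$ we write
\[
\widehat v[k]=\int v(x)e^{-2\pi i k\cdot x}\,dx,\qquad
\Toep(v;\Theta,\Xi)=\big(\widehat v[\ell-k]\big)_{\ell\in\Theta,\,k\in\Xi},\qquad \Toep(v;\Xi)=\Toep(v;\Xi,\Xi).
\]
If $v$ is vector-valued, the matrices of its components are stacked vertically. The singular values of a matrix $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. Its operator, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. We write $|\Xi|$ for cardinality, $\vol$ for the volume of a convex set in its own dimension, and $\Hn$ for surface measure. The letters $C,c$ denote positive constants independent of $N$. A term is $O(N^{-\infty})$ if it is $O(N^{-p})$ for every $p$. Sequences may be indexed by any infinite set of positive integers $N$.

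\section{Overview}
We first recall the 1-D picture. We then describe the image model and the matrices to be studied.

\subsection{Review of the 1-D theory}
If $u$ is piecewise constant on $\TT$ with $r$ jumps, then $u'$ is a sum of $r$ Diracs, and every large square Toeplitz matrix of $u'$ has rank $r$. Kronecker's theorem gives a converse: bounded rank forces $u'$ to have finite support. If $u$ is only piecewise smooth, then $u'$ also has a part $h\in L^2$. This adds to the $M\times M$ Toeplitz matrix a term of squared Frobenius norm about $M\|h\|_2^2$. Thus the rank counts the jumps, and the residual measures the Dirichlet energy. We will extend this to images, whose singularities are no longer finite in number.

\subsection{Image model}
We use the natural domain of the Mumford--Shah functional; see \cite[Ch.~4]{AFP}. A function $f$ is in $SBV$ if its distributional gradient is a finite measure of the form
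\begin{equation}\label{eq:sbv}
Df=\nabla f\,dx+(f^+-f^-)\,\nu_f\,\Hn|_{J_f}.
\end{equation}
Here the \emph{edge set} $J_f$ is countably rectifiable, $\nu_f$ is its unit normal, and $f^\pm$ are the values on its two sides. A real function is in $GSBV$ if all its truncations are in $SBV$, and then $\nabla f$, $J_f$ and $\nu_f$ are defined through the truncations.

We call $f\in L^2(\TT^n)$ \emph{piecewise smooth}, and write $f\in\PS$, if its real and imaginary parts are in $GSBV$, $\nabla f\in L^2$, and $\Hn(J_f)<\infty$. Here $J_f$ is the union of the edge sets of the two parts. Bounded functions in $\PS$ belong to $SBV$.

\subsection{The annihilation matrix}
Fix a convex body $\Lambda\subset\R^n$ with $\Lambda=-\Lambda$, and put $\Lambda_s=s\Lambda\cap\Z^n$ for $s>0$. Filters are supported in $\Lambda_N$. The annihilation equations are indexed by any sets $\Theta_N$ with $\Lambda_N\subseteq\Theta_N\subseteq\Lambda_{CN}$. The annihilation matrix of $f\in L^2$ is
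\[
\Ann(f)=\Toep(Df;\Theta_N,\Lambda_N).
\]
It depends only on the samples of $\widehat f$ in the finite set $\Gamma_N=\Theta_N-\Lambda_N$. For rectangular index sets in 2-D it is the matrix of \cite[\S5.1]{OJ}. The choice recommended there, a filter half the size of the data, corresponds to $\Theta_N=\Lambda_N$.

\subsection{Edge length associated with a filter shape}
For a unit vector $\nu$, let $\varphi(\nu)$ be the volume of the orthogonal projection of $\Lambda$ onto $\nu^\perp$. This quantity enters because a trigonometric polynomial with frequencies in $N\Lambda$, restricted to a flat edge with normal $\nu$, has its frequencies in the projection of $N\Lambda$. For $f\in\PS$ and an open set $O$ define
\[
\Dir(f)=\int_{\TT^n}|\nabla f|^2dx,\qquad \Per(f;O)=\int_{J_f\cap O}\varphi(\nu_f)\,d\Hn,\qquad \Per(f)=\Per(f;\TT^n).
\]
We set $\Dir(f)=\Per(f)=\infty$ for $f\notin\PS$. If $\Lambda$ is the unit disc, then $\Per(f)$ is twice the length of $J_f$. If $\Lambda=[-1,1]^2$, then $\varphi(\nu)=2|\nu_1|+2|\nu_2|$.

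Throughout the paper we assume that \emph{either $n=2$, or $\Lambda$ is an ellipsoid}. The only use of this assumption is the identity
\begin{equation}\label{eq:section}
\varphi(\nu)=\max_{|\theta|=1}\ \vol(\Lambda\cap\theta^\perp)\,|\theta\cdot\nu|.
\end{equation}
The product on the right is the volume of the projection of the section $\Lambda\cap\theta^\perp$ onto $\nu^\perp$. So \eqref{eq:section} says that some central section has the same projection as $\Lambda$. In the plane, take the chord joining two opposite points at which $\Lambda$ has supporting lines parallel to $\nu$. For an ellipsoid, take the hyperplane conjugate to $\nu$.

\section{Approximate rank of the annihilation matrix}
In this section we characterize the images whose annihilation matrices are approximately of low rank. All proofs are given in Appendix~\ref{app:proofs}.

\begin{definition}
Let $0\le\rho,e<\infty$. A sequence of matrices $X_N$ has \emph{type $(\rho,e)$} if $X_N=L_N+E_N+S_N$ with
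\[
\limsup_{N}\frac{\rank L_N}{N^{n-1}}\le\rho,\qquad \limsup_N\frac{\|E_N\|_F^2}{|\Lambda_N|}\le e,\qquad \lim_N\frac{\|S_N\|_*}{|\Lambda_N|}=0.
\]
It has \emph{finite type} if this holds for some $\rho$ and $e$.
\end{definition}
The term $S_N$ is negligible in the sense that its average singular value tends to zero. It absorbs the effect of rough edges and very small regions.

\subsection{Necessary conditions}
Our first result applies to sequences of images, and assumes no regularity at all.

\begin{theorem}\label{thm:lower}
Let $f_N\to f$ weakly in $L^2(\TT^n)$. If $\Ann(f_N)$ has type $(\rho,e)$, then
\[
f\in\PS,\qquad \Per(f)\le\rho,\qquad \Dir(f)\le e.
\]
\end{theorem}
The two inequalities hold separately. A larger value of $e$ cannot compensate for a rank below the edge length, and a larger value of $\rho$ cannot reduce the residual below the Dirichlet energy.

\subsection{Sufficient conditions}
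Both bounds are attained, and by the same splitting.

\begin{theorem}\label{thm:upper}
If $f\in\PS$ is bounded, then $\Ann(f)$ has type $(\Per(f),\Dir(f))$.
\end{theorem}

Together these results give an analogue of Kronecker's theorem and a formula for the model order.

\begin{corollary}\label{cor:kron}
Let $f\in L^\infty(\TT^n)$. Then $\Ann(f)$ has type $(\rho,e)$ if and only if $f$ is piecewise smooth, $\Per(f)\le\rho$ and $\Dir(f)\le e$. In that case there is a sequence $\delta_N\to0$ such that, for all thresholds with $\delta_NN\le\tau_N=o(N)$,
\[
\lim_{N\to\infty}N^{1-n}\,\#\{i:\sigma_i(\Ann(f))>\tau_N\}=\Per(f).
\]
\end{corollary}

The corollary is informative even for the algebraic model. Take $\Lambda=[-1,1]^2$ and an edge curve of degree $(K,L)$. Under the hypotheses of \cite[Prop.~6]{OJ}, the exact rank is about $2N(K+L)$. The numerical rank is about $2N\int_{J_f}(|\nu_1|+|\nu_2|)$. The first expression counts the complex intersections of the curve with horizontal and vertical lines. The second counts only the real intersections, on average, and can be far smaller.

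\section{Recovery of the image: the Mumford--Shah limit}
We now study the optimization problems in which the annihilation matrix is used.

\subsection{Non-convex penalties}
Fix $\beta>0$ and $\rho_0>0$. Put $\beta_N=\beta|\Lambda_N|/N^{n-1}$ and $\epsilon_N=\beta_N/\log N$, and let $r_N$ be integers with $r_N/N^{n-1}\to\rho_0$. Define
\begin{align}
F_N^{\rm con}(g)&=\frac1{|\Lambda_N|}\ \min_{\rank L\le r_N}\|\Ann(g)-L\|_F^2,\label{eq:con}\\
F_N^{\rm pen}(g)&=\frac1{|\Lambda_N|}\ \min_{L}\Big(\|\Ann(g)-L\|_F^2+\beta_N\rank L\Big),\label{eq:pen}\\
F_N^{\log}(g)&=\frac{\epsilon_N}{|\Lambda_N|}\,\log\det\big(I+\epsilon_N^{-1}\Ann(g)^*\Ann(g)\big).\label{eq:log}
\end{align}
The first is the penalty of \cite[\S5.1.2]{OJ}, whose form goes back to \cite{Ha}. The second is its Lagrangian version. Up to constants, the third is the smoothed Schatten-$0$ penalty of \cite{GIRAF}, before the half-circulant approximation made there. Their limits will be
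\[
F^{\rm con}(g)=\begin{cases}\Dir(g)&\text{if }\Per(g)\le\rho_0,\\ \infty&\text{otherwise,}\end{cases}
\qquad\quad F^{\rm pen}(g)=F^{\log}(g)=\Dir(g)+\beta\Per(g).
\]
The last expression is the Mumford--Shah functional.

\begin{theorem}\label{thm:gamma}
Let $F_N$ be any one of \eqref{eq:con}--\eqref{eq:log}, and let $F$ be the corresponding limit.
\begin{enumerate}
\item[(a)] If $f_N\to f$ weakly in $L^2$, then $F(f)\le\liminf F_N(f_N)$.
\item[(b)] For every $f\in L^2$ there are $f_N\to f$ strongly in $L^2$ with $F_N(f_N)\to F(f)$.
\item[(c)] Let $\mathcal A$ be a bounded operator from $L^2$ to a Hilbert space with $\|\mathcal Ag\|\ge c\|g\|_2$, and let $b$ be any element of that space. Then $F_N(g)+\|\mathcal Ag-b\|^2$ has a minimizer. Every sequence of minimizers is precompact in the strong $L^2$ topology, its limit points minimize $F(g)+\|\mathcal Ag-b\|^2$, and the minimum values converge.
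\end{enumerate}
\end{theorem}

Parts (a) and (b) say that $F_N$ $\Gamma$-converges to $F$ in both the weak and the strong topology, that is, in the sense of Mosco. If $\mathcal A$ is a multiple of the identity, the coefficients outside $\Gamma_N$ decouple, and (c) applies to the finite-dimensional denoising problem of \cite[\S5.1.2]{OJ}. Super-resolution and undersampled recovery are covered by $\mathcal Ag=(\widehat g|_\Gamma,\kappa g)$, where $\Gamma$ is any fixed sampling set and $\kappa>0$ is a Tikhonov weight.

\subsection{Convex relaxation}
The nuclear norm has a different limit.

\begin{proposition}\label{prop:tv}
If $\Theta_N=\Lambda_N$, then Theorem~\ref{thm:gamma} also holds with $F_N(g)=\|\Ann(g)\|_*/|\Lambda_N|$ and with $F(g)$ equal to the total variation $|Dg|(\TT^n)$.
\end{proposition}
To leading order, then, the convex method is total variation regularization, whatever the shape of the filter. It is the non-convex penalties that charge an edge by its length, independently of its contrast.

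\section{Recovery of the edge set}
Let $Q_N$ be the orthogonal projection onto a subspace of $\C^{\Lambda_N}$, which plays the role of the annihilating subspace. Let $\mu_1,\mu_2,\dots$ be the trigonometric polynomials whose coefficient vectors form an orthonormal basis of this subspace. The edge estimate of \cite[\S5.1.1]{OJ} is $\overline\mu_N^2=\sum_i|\mu_i|^2$. It satisfies $0\le\overline\mu_N^2\le|\Lambda_N|$. We define the \emph{edge measure}
\[
\omega_N=N^{1-n}\big(|\Lambda_N|-\overline\mu_N^2(x)\big)\,dx,
\]
whose total mass is $N^{1-n}\rank(I-Q_N)$. The penalty \eqref{eq:pen} can then be written as
\[
F_N^{\rm pen}(g)=\min_{Q_N}\ \frac{\|\Ann(g)Q_N\|_F^2}{|\Lambda_N|}+\beta\,\omega_N(\TT^n).
\]
Minimizing over $Q_N$ is the subspace estimation step of \cite{OJ}. Minimizing over $g$, with a data term, is the linear prediction step. The next result shows that $\overline\mu_N^2$ does the job of the phase field in \cite{AT}.

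\begin{theorem}\label{thm:edge}
In each of the following cases $\omega_N$ converges weakly, as a measure, to $\varphi(\nu_f)\,\Hn|_{J_f}$.
\begin{enumerate}
\item[(a)] The image $f\in\PS$ is bounded, and $W_N$ are matrices with $\|W_N\|=o(N)$. The range of $Q_N$ is spanned by the right singular vectors of $\Ann(f)+W_N$ with singular values at most $\tau_N$. Here $\delta_NN\le\tau_N=o(N)$, for a suitable sequence $\delta_N\to0$ depending on $f$ and on the norms $\|W_N\|$.
\item[(b)] The images $f_N$ are minimizers in Theorem~\ref{thm:gamma}(c) for $F_N^{\rm pen}$, and $f_N\to f$. The range of $Q_N$ is spanned by the right singular vectors of $\Ann(f_N)$ with singular values at most $\sqrt{\beta_N}$.
\end{enumerate}
\end{theorem}
Case (a) requires one singular value decomposition and no iterative minimization. The matrix $W_N$ represents noise. By \eqref{eq:opnorm} below, one may take $W_N=\Ann(w_N)$ for any noise images with $\|w_N\|_\infty\to0$.

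\section{Discussion}
We have shown that, for large filters, the structured low-rank model of \cite{OJ} and the Mumford--Shah model describe the same bounded images, and that minimizers of the one converge to minimizers of the other. This also gives a meaning to the parameters of the algorithms. The rank threshold is a budget for edge length. The weight on the residual is a weight on the Dirichlet energy. The shape of the filter sets the anisotropy, so that round filters remove the preference of square filters for horizontal and vertical edges.

Our results have three limitations. First, they give no rates, and they concern filters that grow in proportion to the Fourier grid. Second, Theorem~\ref{thm:gamma} concerns global minimizers, and we do not claim that alternating minimization finds them. Third, we have not determined the exact edge term for box filters when $n\ge3$. For an arbitrary symmetric convex body, our proofs give Theorem~\ref{thm:upper} as stated, and Theorem~\ref{thm:lower} with $\varphi$ replaced by the right side of \eqref{eq:section}. So for bounded images, finite type is equivalent to piecewise smoothness for every such shape in every dimension. We expect that Theorem~\ref{thm:lower} holds with $\varphi$ itself in that generality.

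\appendix
\section{Properties of Toeplitz Matrices and Piecewise Smooth Functions}

\subsection{Norm estimates and localization}
Let $e_x^\Xi=(e^{2\pi ik\cdot x})_{k\in\Xi}$. For a measure $v$ we have
\begin{equation}\label{eq:rankone}
\Toep(v;\Theta,\Xi)=\int \overline{e_x^\Theta}\,(e_x^\Xi)^{\top}\,dv(x).
\end{equation}
This formula and Parseval's identity give, also for vector-valued $v$,
\begin{equation}\label{eq:norms}
\|\Toep(v;\Theta,\Xi)\|_*\le\sqrt{|\Theta||\Xi|}\ |v|(\TT^n),\qquad
\|\Toep(v;\Theta,\Xi)\|_F^2\le|\Xi|\,\|v\|_2^2,\qquad
\|\Toep(v;\Theta,\Xi)\|\le\|v\|_\infty .
\end{equation}
The $j$th block of $\Ann(f)$ has entries $2\pi i(\ell_j-k_j)\widehat f[\ell-k]$. It is therefore a difference of two products of $\Toep(f;\Theta_N,\Lambda_N)$ with diagonal matrices of norm $O(N)$. Hence
\begin{equation}\label{eq:opnorm}
\|\Ann(f)\|\le CN\|f\|_\infty .
\end{equation}
In the other direction, every matrix $Y$ indexed by $\Theta\times\Xi$ satisfies
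\begin{equation}\label{eq:dual}
\Big\|\sum_{\ell,k}Y_{\ell k}\,e^{2\pi i(\ell-k)\cdot x}\Big\|_{L^1}\le\|Y\|_* .
\end{equation}
For $Y$ of rank one this is the Cauchy--Schwarz inequality, and the general case follows by summation. The same holds for a stack of such matrices, with a vector-valued function on the left.

\begin{lemma}\label{lem:local}
Let $|\widehat v_N[k]|\le C(1+|k|)$, let $\chi$ be smooth, let $0<s<t$, and let $\Xi_N\subseteq\Lambda_{CN}$. Then
\begin{align*}
\Toep(\chi v_N;\Lambda_{sN},\Xi_N)&=\Toep(\chi;\Lambda_{sN},\Lambda_{tN})\,\Toep(v_N;\Lambda_{tN},\Xi_N)+O(N^{-\infty}),\\
\Toep(\chi v_N;\Xi_N,\Lambda_{sN})&=\Toep(v_N;\Xi_N,\Lambda_{tN})\,\Toep(\chi;\Lambda_{tN},\Lambda_{sN})+O(N^{-\infty}).
\end{align*}
\end{lemma}
\begin{proof}
The terms of the convolution $\widehat\chi*\widehat v_N$ that are missing from the matrix products involve only coefficients $\widehat\chi[p]$ with $|p|\ge cN$. These decay faster than any power of $|p|$.
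\end{proof}

\subsection{Splittings}
We use three standard inequalities \cite{Bh}. Weyl's inequality gives $\sigma_{i+r}(L+E)\le\sigma_i(E)$ if $\rank L\le r$. Mirsky's inequality is $\sum_i|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_*$. The pinching inequality gives $\sum_m\|X_m\|_*\le\|X\|_*$ if the $X_m$ are \emph{disjoint} submatrices of $X$, meaning that no two of them share a row or a column.

Passing to submatrices preserves type. So does multiplication by matrices of bounded norm, apart from a change in $e$.

\begin{lemma}\label{lem:copies}
Suppose that $X=L+E+S$ has $q$ disjoint submatrices, all equal to $Y$, and let $\kappa>0$. Then $Y=L'+E'+S'$ with
\[
\rank L'\le\rank L,\qquad \|E'\|_F^2+\kappa\|S'\|_*\le q^{-1}\big(\|E\|_F^2+\kappa\|S\|_*\big).
\]
\end{lemma}
\begin{proof}
Restrict the splitting to each copy, apply the pinching inequality, and choose the best copy.
\end{proof}

\begin{lemma}\label{lem:type}
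Let $X_N$ have type $(\rho,e)$, and put $m_N(\tau)=N^{1-n}\#\{i:\sigma_i(X_N)>\tau\}$.
\begin{enumerate}
\item[(a)] If $\delta_N\to0$ slowly enough, then $\limsup m_N(\delta_NN)\le\rho$.
\item[(b)] If $\tau_N=o(N)$ and $m_N(\tau_N)\to\rho'<\infty$, then $X_N$ has type $(\rho',e)$.
\item[(c)] If $X_N$ is block diagonal with a fixed number of blocks, then along a subsequence the blocks have types $(\rho_m,e)$ with $\sum_m\rho_m\le\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r=\rank L_N$. By the inequalities of Weyl and Mirsky, the vector $(\sigma_i(X_N))_{i>r}$ is the sum of a vector of $\ell^2$ norm at most $\|E_N\|_F$ and a vector of $\ell^1$ norm at most $\|S_N\|_*$. So we may assume that the splitting is diagonal in a given singular value decomposition of $X_N$, with $L_N$ carrying the $r$ largest singular values.

The number of singular values above $\tau$ is then at most $r+4\|E_N\|_F^2/\tau^2+2\|S_N\|_*/\tau$, which gives (a). For (b), move the singular values of $L_N$ that are at most $\tau_N$ into $S_N$. Their sum is $o(N^n)$. For (c), use a singular value decomposition that respects the blocks.
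\end{proof}

\subsection{The block Szeg\H{o} theorem}
The following is a version of the Avram--Parter theorem for matrix symbols; see \cite{Ti}. We include the short proof because our index sets need not be boxes.

\begin{lemma}\label{lem:szego}
Let $U\subset\R^{n-1}$ be a convex body and $U_N=NU\cap\Z^{n-1}$. Let $a_N\to a$ in $L^1(\TT^{n-1};\C^{M\times M})$, and let $Y_N$ be the block matrix $(\widehat a_N[\ell-k])_{\ell,k\in U_N}$. Then for every Lipschitz function $\Phi$,
\[
\frac1{|U_N|}\sum_i\Phi(\sigma_i(Y_N))\to\int_{\TT^{n-1}}\sum_i\Phi(\sigma_i(a(y)))\,dy .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:rankone} and Mirsky's inequality, both sides are Lipschitz functions of the symbol in the $L^1$ norm, uniformly in $N$. So we may assume that $a_N=a$ is a trigonometric polynomial. The singular values are then bounded, and by polynomial approximation we may take $\Phi(\sigma)=\sigma^{2p}$. The diagonal blocks of $(Y_N^*Y_N)^p$ equal $\int(a^*a)^p$, except for $o(|U_N|)$ bounded blocks near the boundary of $U_N$.
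\end{proof}

\subsection{Slicing and approximation}\label{sec:slicing}
Let $\theta\in\Z^n$ be a primitive vector. The closed lines $t\mapsto x+t\theta$, $t\in\TT$, are parametrized by a point $y$ of a torus $\TT^{n-1}$ of total measure one. Write $f_y$ for the restriction of $f$ to such a line. We use the following known facts.

\emph{Slicing} (\cite[\S3.11, \S4.5]{AFP}, \cite[Thm.~4.1]{Br}). If $f\in\PS$, then for almost every $y$ the function $f_y$ is piecewise $H^1$, its derivative away from the jumps is $(\theta\cdot\nabla f)_y$, and for open $O$,
\begin{equation}\label{eq:slice}
\int\#\{\text{jumps of $f_y$ in $O$}\}\,dy=\int_{J_f\cap O}|\theta\cdot\nu_f|\,d\Hn .
\end{equation}
Conversely, let $f\in L^2$. Suppose that in each coordinate direction almost every $f_y$ is piecewise $H^1$, and that its number of jumps and its Dirichlet energy are bounded by an integrable function of $y$. Then $f\in\PS$.

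\emph{Polyhedral approximation} (\cite[Thm.~3.1]{CT}). Let $\Omega\subset\R^n$ be an open cube, and let $f\in SBV(\Omega)$ be bounded and vector-valued, with $\nabla f\in L^2$ and $\Hn(J_f)<\infty$. Then there are uniformly bounded $w_h\in SBV(\Omega)$ with $w_h\to f$ and $\nabla w_h\to\nabla f$ in $L^2$, such that $J_{w_h}$ is, up to a null set, the intersection of $\Omega$ with a finite union of $(n-1)$-simplices. Moreover,
\[
\limsup_h\int_{J_{w_h}\cap\overline A}\varphi(\nu_{w_h})\,d\Hn\le\int_{J_f\cap\overline A}\varphi(\nu_f)\,d\Hn\quad\text{for all open }A\Subset\Omega .
\]

\section{Proofs of Theorems}\label{app:proofs}

\subsection{A one-dimensional lower bound}
For a distribution $v$ on $\TT$, let $Z(v)$ be the set of points that have no neighborhood on which $v$ is an $L^2$ function. For $\lambda>0$ and $I_M=\{0,\dots,M-1\}$ put
\[
G^\lambda(v)=\lambda\,\#Z(v)+\int_{\TT\setminus Z(v)}|v|^2,\qquad
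G^\lambda_M(v)=\sum_i\min\Big\{\lambda,\ \frac{\sigma_i(\Toep(v;I_M))^2}{M}\Big\}.
\]

\begin{lemma}\label{lem:1d}
$G^\lambda(v)\le\liminf_{M\to\infty}G_M^\lambda(v)$.
\end{lemma}
\begin{proof}
Assume that the right side is finite. Along a subsequence, $\Toep(v;I_M)=L_M+E_M$, where $L_M$ has a fixed rank $r$, $\|E_M\|_F^2/M\to e$, and $\lambda r+e$ equals the right side.

For large $M$, the columns with index in $[M/3,2M/3]$ contain at least $M/(4r+4)$ disjoint groups of $r+1$ consecutive columns. On one of these groups $E_M$ has Frobenius norm bounded independently of $M$. The columns of $L_M$ in that group are linearly dependent. Let $(d_0,\dots,d_r)$ be a unit vector giving a dependence, and put $\eta_M(t)=\sum_kd_ke^{2\pi ikt}$. Then $\sum_{|\ell|\le M/4}|\widehat{\eta_Mv}[\ell]|^2$ is bounded. A subsequence of $\eta_M$ converges to some $\eta\ne0$, and $\eta v\in L^2$ by Fatou's lemma. Since $\eta$ has at most $r$ zeros, $\#Z(v)\le r$.

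Now let $p=1-(1-|\eta|^2/\|\eta\|_\infty^2)^m$. This is a trigonometric polynomial divisible by $\eta$, so $h=pv\in L^2$. The matrices $\Toep(h;I_M)$ and $\Toep(v;I_M)\Toep(p;I_M)$ differ in a bounded number of columns, and $\|\Toep(p;I_M)\|\le1$. Hence, for some $r'$ independent of $M$,
\[
\|\Toep(h;I_M)\|_F^2\le r'\|\Toep(h;I_M)\|^2+\|E_M\|_F^2 .
\]
The left side is $(\|h\|_2^2+o(1))M$. Also $\|\Toep(h;I_M)\|^2=o(M)$, as one sees from \eqref{eq:norms} by splitting $h$ into a bounded function and a function of small $L^2$ norm. Thus $\|pv\|_2^2\le e$. As $m\to\infty$, $p$ increases to $1$ away from the zeros of $\eta$. Therefore $\int_{\TT\setminus Z(v)}|v|^2\le e$.
\end{proof}

\subsection{Compactness}
Frequencies outside $\Gamma_N$ are not penalized, so we can only expect compactness for a low-pass part of the image.

\begin{lemma}\label{lem:compact}
Let $f_N\to f$ weakly in $L^2$, and let $\Ann(f_N)$ have finite type. Let $\psi$ be smooth and compactly supported in the interior of $2\Lambda$, with $\psi(0)=1$. Define $\widehat g_N[k]=\psi(k/N)\widehat f_N[k]$. Then $g_N\to f$ in $L^1$.
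\end{lemma}
\begin{proof}
Fix a coordinate $j$. Choose a smooth function $\zeta$ supported in $\{1/2\le|s|\le2\}$ with $\sum_{M=1,2,4,\dots}\zeta(s/M)=1$ for $|s|\ge1$. Let $g_{N,M}$ be obtained from $f_N$ by the Fourier multiplier $\psi(k/N)\zeta(k_j/M)$. It vanishes unless $M\le CN$. We claim that for large $N$, with constants independent of $M$,
\begin{equation}\label{eq:besov}
\|g_{N,M}\|_1\le CM^{-1/2}.
\end{equation}

Choose $a>0$ with $\frac12\supp\psi+[-5a,5a]^n\subset\Lambda$. Let $B$ be the set of lattice points with $|k_j|\le\min(M,aN)$ and with all other coordinates at most $aN$ in absolute value. Then $|B|$ is comparable to $MN^{n-1}$. A smooth partition of unity at the scale of $B$ splits the multiplier into a bounded number of pieces. Each piece is supported in a set $m+B$, where $m$ is a lattice point in the support of the multiplier. After division by $2\pi ik_j$, each piece has a convolution kernel of $L^1$ norm at most $C/M$. This follows from Poisson summation, since the piece is uniformly smooth at the scale of $B$. It therefore suffices to find $h$ with
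\[
\widehat h=\widehat{\partial_jf_N}\ \text{ on }m+B,\qquad \|h\|_1\le CM^{1/2}.
\]

Let $Y=\Toep(\partial_jf_N;m+3B,B)$, where $3B=B+B+B$. Translate both index sets by a lattice point nearest to $-m/2$, and then by an integer between $0$ and $aN$ in the $j$th direction. The translates stay in $\Lambda_N$. Hence $\Ann(f_N)$ contains at least $cN/M$ disjoint copies of $Y$. By Lemma~\ref{lem:copies},
\[
Y=L'+E'+S',\qquad r:=\rank L'\le CN^{n-1}\le C|B|/M,\qquad \|E'\|_F^2+\|S'\|_*\le C|B| .
\]
The entries of $Y$ involve only frequencies with $|k_j|\le CM$, and $f_N$ is bounded in $L^2$. So $\|Y\|_F\le CM|B|^{1/2}$. Treating the $r$ largest singular values separately, we get
\[
\|Y\|_*\le r^{1/2}\|Y\|_F+|B|^{1/2}\|E'\|_F+\|S'\|_*\le CM^{1/2}|B| .
\]
By \eqref{eq:dual}, the function $h(x)=|B|^{-1}\sum_{\ell,k}Y_{\ell k}e^{2\pi i(\ell-k)\cdot x}$ has the required norm. It has the required coefficients because each point of $m+B$ equals $\ell-k$ for exactly $|B|$ pairs. This proves \eqref{eq:besov}.

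By Bernstein's inequality, translation by $s$ in the $j$th direction changes $g_N$ in $L^1$ by at most
\[
C\sum_MM^{-1/2}\min(1,M|s|)\le C|s|^{1/2}.
\]
By the Kolmogorov--Riesz theorem, $g_N$ is precompact in $L^1$. Its Fourier coefficients converge to those of $f$, so $g_N\to f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We first transfer Lemma~\ref{lem:1d} to slices in the last coordinate direction. Write $x=(y,t)\in\TT^{n-1}\times\TT$, and let $f_y'$ denote the distributional derivative of $f_y$.

\begin{lemma}\label{lem:slab}
Let $g_N\to f$ in $L^1$, let $\chi$ be smooth, let $U\subset\R^{n-1}$ be a convex body, and let $\alpha>0$. Suppose that for each fixed $M$ the set $\Xi_N\subset\Z^n$ contains $(\alpha-o(1))N/M$ disjoint translates of $U_N\times I_M$. If $\Toep(\chi\,\partial_ng_N;\Xi_N)$ has type $(\rho,e)$, then for every $\lambda>0$ the function $y\mapsto G^\lambda(\chi_yf_y')$ has a measurable majorant with integral at most
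\[
\frac{1}{\vol U}\Big(\lambda\rho+\frac{e\vol\Lambda}{\alpha}\Big).
\]
\end{lemma}
\begin{proof}
Fix $M$. The matrix $Y_N=\Toep(\chi\,\partial_ng_N;U_N\times I_M)$ is block Toeplitz, with symbol $a_N(y)=\Toep(\chi_y(g_N)_y';I_M)$. After an integration by parts, each entry of $a_N(y)$ is the integral of $(g_N)_y$ against a fixed smooth function. So $a_N$ converges in $L^1$ to $a(y)=\Toep(\chi_yf_y';I_M)$.

Let $\Phi(\sigma)=\min(\lambda,\sigma^2/M)$, and let $\kappa/M$ be its Lipschitz constant. Apply Lemma~\ref{lem:copies} to the $q=(\alpha-o(1))N/M$ copies of $Y_N$. With the inequalities of Weyl and Mirsky this gives
\[
\sum_i\Phi(\sigma_i(Y_N))\le\lambda\rank L'+\frac{\|E'\|_F^2+\kappa\|S'\|_*}{M}
\le\lambda\rank L_N+\frac{\|E_N\|_F^2+\kappa\|S_N\|_*}{qM}.
\]
Divide by $N^{n-1}$ and let $N\to\infty$. By Lemma~\ref{lem:szego},
\[
\vol U\int G_M^\lambda(\chi_yf_y')\,dy\le\lambda\rho+\frac{e\vol\Lambda}{\alpha}.
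\]
By Lemma~\ref{lem:1d} and Fatou's lemma, $\liminf_MG_M^\lambda(\chi_yf_y')$ is the required majorant.
\end{proof}

\emph{Piecewise smoothness and the Dirichlet energy.}
Along a subsequence, the $n$ blocks of $\Ann(f_N)$ have types $(\rho,e_j)$ with $\sum_je_j\le e$. Fix $s<1$, and take $\psi=1$ on $2s\Lambda$ in Lemma~\ref{lem:compact}. Then $g_N\to f$ in $L^1$, and $\Toep(\partial_jg_N;\Lambda_{sN})=\Toep(\partial_jf_N;\Lambda_{sN})$ has type $(\rho,e_j)$.

Pack the interior of $s\Lambda$ with disjoint closed cubes of equal size, parallel to the axes, and cut their dilates into slabs orthogonal to the $j$th axis. This shows that Lemma~\ref{lem:slab} applies in direction $j$, with $\chi=1$, with $U$ a small cube, and with $\alpha\vol U$ as close to $\vol(s\Lambda)$ as we like. A function $f_y\in L^2(\TT)$ with $G^\lambda(f_y')<\infty$ is piecewise $H^1$, and its jumps lie in $Z(f_y')$. So the slicing criterion of \S\ref{sec:slicing} gives $f\in\PS$. Letting $\lambda\to0$, we also find
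\[
s^n\int|(\nabla f)_j|^2\,dx\le e_j .
\]
Summing over $j$ and letting $s\to1$ gives $\Dir(f)\le e$.

\emph{The edge term.}
The bound $\Per(f)\le\rho$ is the case $\chi=1$, $t=1$, $O=\TT^n$ of the following local statement, which we will need again for Theorem~\ref{thm:edge}.

\begin{lemma}\label{lem:per}
Let $f_N\to f$ weakly in $L^2$, and let $\Ann(f_N)$ have finite type. Let $\chi$ be smooth and equal to $1$ on an open set $O$, and let $0<t\le1$. If $\Toep(\chi Df_N;\Lambda_{tN})$ has type $(\rho,e)$ for some $e$, then $t^{n-1}\Per(f;O)\le\rho$.
\end{lemma}
\begin{proof}
We already know that $f\in\PS$. Take finitely many smooth functions $\chi_m$ with disjoint supports in $O$, primitive vectors $\theta_m\in\Z^n$, and $0<s<t$. By Lemma~\ref{lem:local}, the block matrix with blocks
\[
\Toep(\chi_m\chi_{m'}\,\theta_m\cdot Df_N;\Lambda_{sN})
\]
is obtained from $\Toep(\chi Df_N;\Lambda_{tN})$ by multiplying on both sides by matrices of bounded norm, up to an error $O(N^{-\infty})$. So it has type $(\rho,e')$ for some $e'$. It is block diagonal. By Lemma~\ref{lem:type}(c), along a subsequence its diagonal blocks have types $(\rho_m,e')$ with $\sum\rho_m\le\rho$. Take $\psi=1$ on a neighborhood of $2s\Lambda$ in Lemma~\ref{lem:compact}. Replacing $f_N$ by $g_N$ changes these blocks by $O(N^{-\infty})$, because the Fourier coefficients of $\chi_m^2$ decay rapidly.

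Fix $m$, and change variables by a matrix in $GL_n(\Z)$ whose last column is $\theta_m$. The derivative $\theta_m\cdot D$ becomes $\partial_n$, and the last frequency coordinate becomes $k\cdot\theta_m$. The lattice $\Z^n\cap\theta_m^\perp$ has covolume $|\theta_m|$. Hence in the new coordinates the section $U^0=\Lambda\cap\{k_n=0\}$ has volume $\vol(\Lambda\cap\theta_m^\perp)/|\theta_m|$. For $s'<s$ and $U=s'U^0$, the body $s\Lambda$ contains $U\times[0,\alpha]$ for some $\alpha>0$. So Lemma~\ref{lem:slab} applies with the cutoff $\chi_m^2$.

Every jump of $f_y$ at which $\chi_m\ne0$ lies in $Z((\chi_m^2)_yf_y')$. Divide the bound of Lemma~\ref{lem:slab} by $\lambda$, let $\lambda\to\infty$, and use \eqref{eq:slice}. Then sum over $m$, and let $s'\to s$ and $s\to t$. The result is
\[
t^{n-1}\sum_m\int_{J_f\cap\{\chi_m\ne0\}}\vol(\Lambda\cap\theta_m^\perp)\,\frac{|\theta_m\cdot\nu_f|}{|\theta_m|}\,d\Hn\le\rho .
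\]

It remains to choose the $\theta_m$ and $\chi_m$. Let $\varepsilon>0$. By \eqref{eq:section} and continuity, there are finitely many primitive vectors $\theta_m$ such that, for each $\nu$, one of the integrands above exceeds $\varphi(\nu)-\varepsilon$. Partition $J_f\cap O$ into Borel sets accordingly. Choose compact subsets of these that omit total measure at most $\varepsilon$, and let $\chi_m$ equal $1$ on the $m$th compact set. Letting $\varepsilon\to0$ proves the lemma, and with it Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:kron}}
Write $e_x=e_x^{\Lambda_N}$. We first count the dimensions needed to approximate these vectors along a flat piece of edge.

\begin{lemma}\label{lem:flat}
For each $\varepsilon>0$ there is $D_0$ with the following property. Let $P$ be an $(n-1)$-dimensional cube with normal $\nu$ and side $D/N$, where $D\ge D_0$. Then there is a subspace $V\subseteq\C^{\Lambda_N}$ with $\dim V\le(1+\varepsilon)\varphi(\nu)D^{n-1}$ such that, for all $x$ and $p$,
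\[
\operatorname{dist}(e_x,V)\le|\Lambda_N|^{1/2}\big(C_{\varepsilon,p}D^{-p}+CN\operatorname{dist}(x,P)\big).
\]
\end{lemma}
\begin{proof}
Write the points of $P$ as $x_0+Du/N$, with $u$ in a centered unit cube of $\nu^\perp\cong\R^{n-1}$. Then $e_x[k]=e^{2\pi ik\cdot x_0}e^{2\pi i\xi_k\cdot u}$, where $\xi_k\in D\Lambda'$ and $\Lambda'$ is the projection of $\Lambda$ onto $\nu^\perp$.

Fix $s>1$ and a smooth function $\zeta$ that equals $1$ on the unit cube and is supported inside the concentric cube of side $s$. Expand $\zeta(u)e^{2\pi i\xi_k\cdot u}$ in a Fourier series on the larger cube. Its coefficient at $m\in s^{-1}\Z^{n-1}$ is $s^{1-n}\widehat\zeta(m-\xi_k)$. Keep only the terms with $m\in sD\Lambda'$. The others have $|m-\xi_k|\ge c(s-1)D$, so their sum is $O(D^{-p})$, uniformly in $k$ and $u$.

Each retained $m$ gives one vector $\big(e^{2\pi ik\cdot x_0}\widehat\zeta(m-\xi_k)\big)_{k\in\Lambda_N}$. Let $V$ be their span. Their number is $(s^{2n-2}+o(1))\varphi(\nu)D^{n-1}$ as $D\to\infty$, uniformly in the position of $P$. Taking $s$ close to $1$ proves the lemma for $x\in P$. The general case follows from $\|e_x-e_{x'}\|\le CN|\Lambda_N|^{1/2}|x-x'|$.
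\end{proof}

Let $f\in\PS$ be bounded, and let $v$ be the jump part of $Df$ in \eqref{eq:sbv}. Put $E_N=\Toep(\nabla f;\Theta_N,\Lambda_N)$. Given a subspace $V$, let $L_N$ be the matrix obtained from formula \eqref{eq:rankone} for $\Toep(v;\Theta_N,\Lambda_N)$ by replacing $e_x$ with its projection onto $V$. Then $\Ann(f)=L_N+E_N+S_N$, with
\begin{equation}\label{eq:upper}
\rank L_N\le\dim V,\qquad \|E_N\|_F^2\le|\Lambda_N|\Dir(f),\qquad \|S_N\|_*\le|\Theta_N|^{1/2}\int\operatorname{dist}(e_x,V)\,d|v|(x).
\end{equation}

Fix $\varepsilon>0$. Choose $D\ge\max(D_0,1)$ with $C_{\varepsilon,1}/D\le\varepsilon$, and put $\gamma=\varepsilon/D$. Since $J_f$ is rectifiable, it has finitely many disjoint compact subsets $K_m$ that carry all but $\varepsilon$ of the measure $|v|$, each lying in the graph of a $\gamma$-Lipschitz function over a hyperplane $\nu_m^\perp$ \cite[\S2.9]{AFP}. Almost everywhere on $K_m$, the normal $\nu_f$ is within $C\gamma$ of $\pm\nu_m$.

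The projection of $K_m$ onto $\nu_m^\perp$ is compact, so it meets at most $(\Hn(K_m)+o(1))(N/D)^{n-1}$ cubes of a grid of side $D/N$. Translate each such cube in the direction $\nu_m$ until it meets $K_m$. Every point of $K_m$ is then within $C\gamma D/N=C\varepsilon/N$ of a translated cube. Let $V$ be the sum of the subspaces given by Lemma~\ref{lem:flat} for all these cubes. Then
\[
\limsup_NN^{1-n}\dim V\le(1+C\varepsilon)\Per(f),\qquad \|S_N\|_*\le C\varepsilon N^n,
\]
with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ slowly with $N$ proves Theorem~\ref{thm:upper}.

The equivalence in Corollary~\ref{cor:kron} follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. Lemma~\ref{lem:type}(a) bounds the upper limit of the normalized count by $\Per(f)$. If the count tends to $\rho'$ along a subsequence, then Lemma~\ref{lem:type}(b) and Theorem~\ref{thm:lower} give $\Per(f)\le\rho'$. \qed

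\subsection{Proof of Theorem \ref{thm:gamma} and Proposition \ref{prop:tv}}
\emph{Part (a).} Pass to a subsequence along which $F_N(f_N)$ converges to its lower limit, which we may assume is finite. For \eqref{eq:con} and \eqref{eq:pen}, the optimal $L$ gives a splitting with $S_N=0$. Along a further subsequence its normalized rank and residual converge, and Theorem~\ref{thm:lower} gives the claim.

For \eqref{eq:log} we have $F_N^{\log}=|\Lambda_N|^{-1}\sum_i\Phi_N(\sigma_i)$, where $\Phi_N(\sigma)=\epsilon_N\log(1+\sigma^2/\epsilon_N)$. Note that $\epsilon_N$ is comparable to $N/\log N$. Fix $0<\gamma<1/2$. For large $N$,
\[
\Phi_N(\sigma)\ge\begin{cases}
(1-2\gamma)\,\sigma^2&\text{if }\sigma\le\sqrt{\gamma\epsilon_N},\\
c_\gamma\,(N^\gamma/\log N)\,\sigma&\text{if }\sqrt{\gamma\epsilon_N}<\sigma\le N^{1-\gamma},\\
(1-2\gamma)\,\beta_N&\text{if }\sigma>N^{1-\gamma}.
\end{cases}
\]
Let $E_N$, $S_N$ and $L_N$ carry the singular values in these three ranges, in this order. Then $\|S_N\|_*=o(N^n)$. Along a subsequence we obtain a type $(\rho,e)$ with $(1-2\gamma)(e+\beta\rho)\le\lim F_N^{\log}(f_N)$. Apply Theorem~\ref{thm:lower} and let $\gamma\to0$.

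\emph{Part (b).} First let $g\in\PS$ be bounded, with $J_g$ contained up to a null set in a finite union $\Sigma$ of $(n-1)$-simplices. Put $P_\Sigma=\int_\Sigma\varphi(\nu)\,d\Hn$. Cover $\Sigma$ by finitely many flat cubes, independent of $N$, whose total $\varphi$-weighted area is close to $P_\Sigma$. Apply Lemma~\ref{lem:flat} to each cube, now with $D$ proportional to $N$. For any $\varepsilon>0$ and large $N$, we obtain \eqref{eq:upper} for $g$ with
\[
\rank L_N\le(P_\Sigma+\varepsilon)N^{n-1},\qquad S_N=O(N^{-\infty}).
\]
We have $\Phi_N(\sigma)\le\sigma^2$ for all $\sigma$, and $\Phi_N(\|\Ann(g)\|)\le(1+o(1))\beta_N$ by \eqref{eq:opnorm}. Using Weyl's inequality, we conclude that
\[
\limsup_NF_N(g)\le\Dir(g)+\beta P_\Sigma\quad\text{for \eqref{eq:pen} and \eqref{eq:log}},\qquad
\limsup_NF_N^{\rm con}(g)\le\Dir(g)\quad\text{if }P_\Sigma<\rho_0 .
\]

Now let $F(f)<\infty$, since otherwise (b) follows from (a). By a diagonal argument and part (a), it suffices to approximate $f$ in $L^2$ by such functions $g$, with $\limsup\Dir(g)\le\Dir(f)$ and $\limsup P_\Sigma\le\Per(f)$, and with $P_\Sigma<\rho_0$ in the constrained case.

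Truncating the real and imaginary parts increases neither $\Dir$ nor $\Per$, so we may assume that $f$ is bounded. In the constrained case we may also assume $\Per(f)<\rho_0$. Indeed, if $\Per(f)=\rho_0$, pick a point in the support of $\Hn|_{J_f}$. Since $n\ge2$, there are smooth functions $0\le\zeta\le1$ that vanish near this point and tend to $1$ in $H^1$. Then $\Per(\zeta f)<\rho_0$, while $\zeta f\to f$ and $\nabla(\zeta f)\to\nabla f$ in $L^2$.

After a translation, $J_f$ meets the boundary of $[0,1]^n$ in an $\Hn$-null set. Apply the polyhedral approximation of \S\ref{sec:slicing} to the periodic extension of $f$ on $(-1,2)^n$. For small $\delta>0$, choose a smooth function $\chi$ supported in $A=(-\delta,1+\delta)^n$ whose integer translates sum to $1$. Put
\[
g_h=\sum_{z\in\Z^n}(\chi w_h)(\cdot+z).
\]
Then $g_h\to f$ and $\nabla g_h\to\nabla f$ in $L^2(\TT^n)$. The edges of $g_h$ lie in the image of $J_{w_h}\cap\overline A$, which is polyhedral up to a null set. The upper limit of its weighted area is at most $\int_{J_f\cap\overline A}\varphi(\nu_f)\,d\Hn$, and this tends to $\Per(f)$ as $\delta\to0$. This proves (b).

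\emph{Part (c).} Each $F_N$ is a nonnegative continuous function of finitely many Fourier coefficients. The data term is coercive and weakly lower semicontinuous. So minimizers $f_N$ exist, and comparison with $g=0$ shows that they are bounded in $L^2$. Let $f$ be the weak limit of a subsequence. By (a) and (b), $f$ minimizes the limit problem and the minimum values converge. Each of the two terms satisfies its own lower bound, so along this subsequence
\begin{equation}\label{eq:energies}
F_N(f_N)\to F(f),\qquad\|\mathcal Af_N-b\|\to\|\mathcal Af-b\| .
\end{equation}
Weak convergence together with convergence of norms gives $\mathcal Af_N\to\mathcal Af$ strongly. Hence $f_N\to f$ in $L^2$.

\emph{Proof of Proposition~\ref{prop:tv}.} Let $K_N$ be the kernel with coefficients $|\Lambda_N\cap(\Lambda_N+k)|/|\Lambda_N|$. These lie in $[0,1]$ and tend to $1$ for each $k$. By \eqref{eq:dual} and \eqref{eq:norms},
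\[
\|D(K_N*g)\|_1\le\|\Ann(g)\|_*/|\Lambda_N|\le|Dg|(\TT^n).
\]
If $f_N\to f$ weakly, then $K_N*f_N\to f$ weakly. So (a) follows from the lower semicontinuity of total variation. Part (b) holds with $f_N=f$, and the proof of (c) is unchanged. \qed

\subsection{Proof of Theorem \ref{thm:edge}}
We first show that the edge measure cannot miss any part of the edge set.

\begin{lemma}\label{lem:edge}
Let $f_N\to f$ strongly in $L^2$, let $\Ann(f_N)$ have finite type, and let $Q_N$ be orthogonal projections with $\|\Ann(f_N)Q_N\|=o(N)$. Then $\liminf\omega_N(O)\ge\Per(f;O)$ for every open set $O$.
\end{lemma}
\begin{proof}
Let $O'\Subset O$ be open and let $t<1$. Choose a smooth function $\chi$ supported in $O$ with $\chi=1$ on $O'$. Choose a smooth function $0\le\xi\le1$ that vanishes on $\supp\chi$ and equals $1$ outside $O$. Put
\[
B_N=\Toep(\chi Df_N;\Lambda_{tN},\Lambda_N),\qquad X_N=\Toep(\xi;\Lambda_N),\qquad R_N=I-Q_N .
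\]
By Lemma~\ref{lem:local}, $B_N$ is a matrix of bounded norm times $\Ann(f_N)$, up to $O(N^{-\infty})$. So $B_N$ has finite type, and $\|B_NQ_N\|=o(N)$.

We claim that
\begin{equation}\label{eq:leak}
\|B_NX_N\|_F^2=o(N^{n+1}).
\end{equation}
For $m\in\Z^n$, let $b_m$ be the column vector $(\widehat{\chi Df_N}[\ell-m])_{\ell\in\Lambda_{tN}}$. Write $\chi Df_N=D(\chi f_N)-f_N\nabla\chi$. This shows that $\|b_m\|\le C(N+|m|)$. Since $\chi f_N$ converges strongly in $L^2$, its Fourier tails are uniformly small, and so $\|b_m\|=o(N)$ uniformly for $m\in\Lambda_{2N}$.

Because $\xi\chi=0$, we have $\sum_{m\in\Z^n}\widehat\xi[m-k]\,b_m=0$. Hence the $k$th column of $B_NX_N$ equals $-\sum_{m\notin\Lambda_N}\widehat\xi[m-k]\,b_m$. If $k$ is at distance $d$ from the boundary of $N\Lambda$, this column has norm at most $o(N)(1+d)^{-1}$, uniformly in $k$. There are $O(N^{n-1})$ indices $k$ for each value of $\lfloor d\rfloor$. Summing the squares gives \eqref{eq:leak}.

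Let $\Pi_N$ be the projection onto the right singular vectors of $B_N$ with singular values above $\gamma_NN$. Then $\|\Pi_Nu\|\le\|B_Nu\|/(\gamma_NN)$ for every vector $u$. If $\gamma_N\to0$ slowly enough, Lemma~\ref{lem:type}(a) and the estimates above give
\[
\rank\Pi_N=O(N^{n-1}),\qquad\|\Pi_NQ_N\|\to0,\qquad\|\Pi_NX_N\|_F^2=o(N^{n-1}).
\]
It follows that $\|R_N\Pi_NR_N-\Pi_N\|_*$ and $\tr(\Pi_NX_N)$ are both $o(N^{n-1})$. Since $R_N\ge R_N\Pi_NR_N$ and $0\le I-X_N\le I$,
\begin{align*}
N^{n-1}\omega_N(O)&\ge N^{n-1}\int(1-\xi)\,d\omega_N=\tr\big(R_N(I-X_N)\big)\\
&\ge\tr\big(R_N\Pi_NR_N(I-X_N)\big)=\rank\Pi_N-o(N^{n-1}).
\end{align*}
Let $\rho'=\liminf N^{1-n}\rank\Pi_N$. By Lemma~\ref{lem:type}(b), along a subsequence $B_N$ has type $(\rho',e')$ for some $e'$. So does its submatrix $\Toep(\chi Df_N;\Lambda_{tN})$. Lemma~\ref{lem:per} gives $\rho'\ge t^{n-1}\Per(f;O')$. Now let $t\to1$ and let $O'$ increase to $O$.
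\end{proof}

The lemma applies in case (a) with $f_N=f$, because $\|\Ann(f)Q_N\|\le\tau_N+\|W_N\|=o(N)$. It applies in case (b) because $\sqrt{\beta_N}=o(N)$. By the portmanteau theorem, it remains to show that
\[
\limsup_N\omega_N(\TT^n)=\limsup_NN^{1-n}\rank(I-Q_N)\le\Per(f).
\]
In case (a), choose $\delta_N$ to be at least $2\|W_N\|/N$ and at least twice the sequence in Corollary~\ref{cor:kron}. Then $\rank(I-Q_N)$ is at most the number of singular values of $\Ann(f)$ above $\tau_N/2$, and the corollary gives the bound. In case (b), \eqref{eq:energies} gives
\[
\frac{\|\Ann(f_N)Q_N\|_F^2}{|\Lambda_N|}+\beta\,\omega_N(\TT^n)\to\Dir(f)+\beta\Per(f).
\]
By Theorem~\ref{thm:lower}, the first term has lower limit at least $\Dir(f)$. The bound follows. \qed

\end{document}
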